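# Hidden Convexity of Robust Rank-Dependent Models with Inverse S-Shaped Probability Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst case of a rank-dependent evaluation over a $\phi$-divergence ambiguity set when the distortion function is not concave. This problem is non-convex as stated and has so far been treated by global optimization. We show that every smooth divergence determines a probability scale, computed from two-state problems alone. If the distortion is concave on this scale, the worst-case problem is equivalent to a convex program for any number of states. For the Cressie–Read family the condition is also necessary, and it is equivalent to each of three properties: local maxima are global, there is no duality gap, and convex decision problems with a fixed ranking have saddle points. The Kullback–Leibler divergence admits only concave distortions. The Burg entropy admits the Prelec, Tversky–Kahneman and Goldstein–Einhorn functions at their usual parameters, and we derive an exact robust counterpart for it. For Prelec's function the transition is abrupt: every Cressie–Read divergence of positive order can produce linearly many spurious local maxima, however small the radius.

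*OR/MS Classification*: Programming: Nonlinear, Stochastic. Decision analysis: Risk.

## 1 Introduction

Decisions under uncertainty often call for two departures from expected utility. First, decision-makers weight probabilities non-linearly. Rank-dependent utility (Quiggin, 1982) models this by a distortion function $h$, which experiments typically find to be inverse $S$-shaped (Tversky and Kahneman, 1992; Prelec, 1998). Second, the probabilities are seldom known. A common response is to take the worst case over a set of models (Gilboa and Schmeidler, 1989), such as a $\phi$-divergence ball around an estimate (Ben-Tal et al., 2013).

Jin, Laeven and den Hertog (2025) combine the two and study
$$\inf_{\mathbf a\in\mathcal A}\ \sup_{\mathbf q\in\mathcal D_\phi(\mathbf p,r)}\rho_{u,h,\mathbf q}(f(\mathbf a,\mathbf X)),\tag{P}$$
where $\mathbf a$ is a decision, $f(\mathbf a,\mathbf X)$ is its random payoff and $u$ is a utility function. For concave $h$ they obtain a convex robust counterpart. For inverse $S$-shaped $h$ there are two sources of non-convexity. The dependence of the ranking on $\mathbf a$ is already present in the nominal problem. The non-concave maximization over $\mathbf q$ is added by robustness. Because of the latter, their reformulation does not extend. They approximate $h$ piecewise-linearly and call a global solver for the inner problem at each step of a cutting-plane method (their Section 6.2).

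We ask whether this second non-convexity is intrinsic. The adversary's objective is convex in some directions, but so is the divergence that it must pay. When does the curvature of $\phi$ absorb the convexity of $h$? Our contributions are the following.

- We associate with each smooth $\phi$ an explicit increasing function $\tau_\phi$. If $h$ is a concave function of $\tau_\phi$, the inner problem has a hidden convex structure for all nominal probabilities, radii and losses (Theorem 1). The proof rests on a Hardy-type inequality that reduces any number of states to two, with no loss in the constant.
- The condition is sharp. If it fails, then after a rescaling of $\phi$ there is a duality gap with two states. If $\phi'$ is unbounded, three states also give a spurious local maximum and a problem without a saddle point. For Cressie–Read divergences no rescaling is needed, so the characterization is exact (Corollary 1).
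- For these divergences we write the inner problem as a convex program of linear size (Theorem 2). For the Burg entropy we give an exact single-level counterpart of (P) (Theorem 3). It is convex when the losses are convex in the decision and their ranking does not depend on it.
- The Burg entropy and the $\chi^2$-distance accommodate the standard inverse $S$-shaped families (Proposition 2). For Prelec's function, the Kullback–Leibler, Hellinger and modified $\chi^2$ divergences fail at every non-trivial radius (Proposition 3).

### 1.1 Related Literature

Exact results for non-concave distortions under ambiguity have mainly followed three routes.

The first replaces $h$ by its concave envelope (Cai et al., 2025; Pesenti et al., 2025). Jin et al. (2025, Proposition 1) show that this typically changes the value in the present setting.

The second uses quantile functions, in which the evaluation is linear. It applies to Wasserstein and Bregman–Wasserstein balls (Bernard, Pesenti and Vanduffel, 2024; Liu, Wang and Wang, 2026; Liu, Vanduffel and Bernard, 2026). A divergence ball on a finite support, however, is not convex in quantiles. Gao et al. (2026) treat divergence constraints in distribution space, and assume a concave distortion.

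The third assumes a least favorable model in the sense of a stochastic order (Bernard, Junike, Lux and Vanduffel, 2024). Balls of smooth divergences generally have no such element for first-order dominance.

Hidden convexity is a familiar theme in optimization (Ben-Tal and Teboulle, 1996), and several of our ingredients are known. For Cressie–Read orders above one, our change of variables is the discrete form of the hidden convexity of Dirichlet integrals (Benguria et al., 1981; Brasco and Franzina, 2014, Proposition 4.1). For the Burg entropy, it is the hazard parametrization of the likelihood used in survival analysis (Thomas and Grunkemeier, 1975; Pan and Zhou, 2002). We also use the least concave majorant from isotonic regression (Barlow et al., 1972). To our knowledge, the criterion for general $\phi$, its converse, and the resulting exact treatment of inverse $S$-shaped distortions are new.

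Section 2 fixes the notation and Section 3 states the criterion. Section 4 gives the reformulations, Section 5 treats the standard weighting functions, and Section 6 concludes. Proofs are in the Online Appendix.

## 2 Setup and Notation

### 2.1 Rank-Dependent Evaluation

There are $m\ge2$ states, $[m]\triangleq\{1,\dots,m\}$, and $\Delta_m$ is the probability simplex. The loss of decision $\mathbf a$ in state $i$ is $\ell_i=-u(f(\mathbf a,\mathbf x_i))$. We call $\boldsymbol\ell$ *ranked* if $\ell_1\ge\dots\ge\ell_m$. For a fixed decision this is a matter of labeling.

For $\mathbf q\in\Delta_m$, write $Q_i\triangleq q_1+\dots+q_i$ and $\mathbf Q\triangleq(Q_1,\dots,Q_{m-1})$, and similarly for other probability vectors. The rank-dependent evaluation of ranked losses is
$$\rho_{h,\mathbf q}(\boldsymbol\ell)\triangleq\ell_m+\sum_{i=1}^{m-1}d_i\,h(Q_i),\qquad d_i\triangleq\ell_i-\ell_{i+1}\ge0.\tag{1}$$
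This is the quantity $\rho_{u,h,\mathbf q}(f(\mathbf a,\mathbf X))$ in (P). Scalar functions and inequalities act on vectors coordinatewise.

**Assumption 1.** The distortion $h:[0,1]\to[0,1]$ is continuous and strictly increasing, with $h(0)=0$ and $h(1)=1$.

### 2.2 $\phi$-Divergence Ambiguity Sets

For a nominal vector $\mathbf p\in\Delta_m$ with positive entries and a radius $r>0$, let
$$I_\phi(\mathbf q,\mathbf p)\triangleq\sum_{i=1}^mp_i\,\phi(q_i/p_i),\qquad\mathcal D_\phi(\mathbf p,r)\triangleq\{\mathbf q\in\Delta_m:I_\phi(\mathbf q,\mathbf p)\le r\}.\tag{2}$$

**Assumption 2.** The function $\phi$ is strictly convex and differentiable on $(0,\infty)$, with $\phi(1)=0$ and $\phi(0)=\lim_{t\downarrow0}\phi(t)\in(-\infty,\infty]$.

We call $\phi$ *regular* if it is also twice continuously differentiable on $(0,\infty)$ with $\phi''>0$. The *rescalings* of $\phi$ are the divergence functions $\phi^{(\sigma)}(t)\triangleq\phi(\sigma t)-\phi(\sigma)$ for $\sigma>0$.

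The family of Cressie and Read (1984) is
$$\phi_k(t)\triangleq\frac{t^k-k(t-1)-1}{k(k-1)},\qquad k\in\mathbb R,\tag{3}$$
with the limiting cases $\phi_0(t)=t-1-\log t$ (Burg) and $\phi_1(t)=t\log t-t+1$ (Kullback–Leibler). Since $\phi_k''(t)=t^{k-2}$, rescaling merely multiplies $I_{\phi_k}$ by $\sigma^k$.

### 2.3 Problem Formulation and Terminology

For ranked losses, the inner problem of (P) is
$$R(\boldsymbol\ell,r)\triangleq\max_{\mathbf q\in\mathcal D_\phi(\mathbf p,r)}\rho_{h,\mathbf q}(\boldsymbol\ell).\tag{WC}$$
For $\mathbf y\in[0,1]^{m-1}$, the least divergence needed to raise the distorted tail probabilities to $\mathbf y$ is
$$J_{\mathbf p}(\mathbf y)\triangleq\min\{I_\phi(\mathbf q,\mathbf p):\mathbf q\in\Delta_m,\ h(\mathbf Q)\ge\mathbf y\}\in[0,\infty].\tag{4}$$
Because $\mathbf d\ge\mathbf 0$,
$$R(\boldsymbol\ell,r)=\ell_m+\max\{\mathbf d^T\mathbf y:J_{\mathbf p}(\mathbf y)\le r\}.\tag{5}$$

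**Definition 1.** We consider four properties of a pair $(h,\phi)$. Each is required for all $m$ and $\mathbf p$ and, where they appear, for all $r>0$ and all ranked losses.

- **(C)** *Hidden convexity.* The function $J_{\mathbf p}$ is convex.
- **(L)** *No spurious local maxima.* Every local maximizer of (WC) is a global maximizer.
- **(D)** *No duality gap.* With the supremum taken over all $\mathbf q\in\Delta_m$ of finite divergence,
$$R(\boldsymbol\ell,r)=\min_{\theta\ge0}\Big\{\theta r+\sup_{\mathbf q}\big[\rho_{h,\mathbf q}(\boldsymbol\ell)-\theta I_\phi(\mathbf q,\mathbf p)\big]\Big\}.\tag{6}$$
- **(S)** *Saddle points.* If $\mathcal A$ is non-empty, compact and convex, and $\ell_1\ge\dots\ge\ell_m$ are continuous convex functions on $\mathcal A$, then
$$\min_{\mathbf a\in\mathcal A}\max_{\mathbf q\in\mathcal D_\phi(\mathbf p,r)}\rho_{h,\mathbf q}(\boldsymbol\ell(\mathbf a))=\max_{\mathbf q\in\mathcal D_\phi(\mathbf p,r)}\min_{\mathbf a\in\mathcal A}\rho_{h,\mathbf q}(\boldsymbol\ell(\mathbf a)).$$

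Property (D) links the constraint and multiplier formulations of Hansen and Sargent (2001). It implies that every solution of (P) also solves the penalized problem for some $\theta$, by the argument that Jin et al. (2025, EC.4) give for concave $h$. Property (S) says that a robust solution is a nominal solution under a least favorable probability vector.

**Lemma 1.** *Property (C) implies (L), (D) and (S).*

## 3 A Criterion for Hidden Convexity

### 3.1 The Probability Scale of a Divergence

For regular $\phi$ and $v\in(0,1)$, define
$$\kappa_\phi(v)\triangleq\inf_{s>t>0}\ \frac{s\phi''(s)/v+t\phi''(t)/(1-v)}{\phi'(s)-\phi'(t)}\ \in[0,\infty).\tag{7}$$
To interpret this, take two states with $\mathbf q=(v,1-v)$ and likelihood ratios $s>t$. The quotient in (7) is then the second derivative of the divergence in $v$, divided by the first.

The function $v(1-v)\kappa_\phi(v)$ is an infimum of affine functions, hence concave. Thus $\kappa_\phi$ is continuous on $(0,1)$.

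**Definition 2.** The *probability scale* of $\phi$ is a solution $\tau_\phi$ on $(0,1)$ of
$$\tau_\phi''=\kappa_\phi\,\tau_\phi',\qquad\tau_\phi'>0.\tag{8}$$
It is unique up to positive affine transformations. We say that $h$ is *concave in* $\tau_\phi$ if $h\circ\tau_\phi^{-1}$ is concave.

For twice differentiable $h$, the condition reads $h''\le\kappa_\phi h'$. Our main result follows.

**Theorem 1.** *Let $\phi$ be regular.*

*(a) If $h$ is concave in $\tau_\phi$, then $(h,\phi)$ has properties (C), (L), (D) and (S).*

*(b) If $h$ is not concave in $\tau_\phi$, then (D) fails with $m=2$ for some rescaling of $\phi$. If moreover $\phi'$ is unbounded, then (L) and (S) both fail with $m=3$ for some rescaling of $\phi$.*

All rescalings of $\phi$ have the same $\kappa_\phi$. Hence, for unbounded $\phi'$, concavity in $\tau_\phi$ is necessary and sufficient for any one of the four properties to hold for all rescalings.

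Part (a) says that many states impose no condition beyond the two-state one. This is due to the following inequality.

**Lemma 2.** *Let $\phi$ be regular, $0=v_0<v_1<\dots<v_n=1$ and $s_1>\dots>s_n>0$. For all real $\xi_0,\dots,\xi_n$ with $\xi_0=\xi_n=0$,*
$$\sum_{i=1}^{n-1}\kappa_\phi(v_i)\big(\phi'(s_i)-\phi'(s_{i+1})\big)\xi_i^2\ \le\ \sum_{i=1}^{n}s_i\phi''(s_i)\,\frac{(\xi_i-\xi_{i-1})^2}{v_i-v_{i-1}}.\tag{9}$$

### 3.2 Canonical Divergences

For the Cressie–Read family, put
$$\tau_k(v)\triangleq\begin{cases}v^k,&k\ge1,\\ \big(1-(1-v)^k\big)/k,&k<1,\ k\ne0,\\ -\log(1-v),&k=0.\end{cases}\tag{10}$$

**Corollary 1.** *Let $k\in\mathbb R$. For the pair $(h,\phi_k)$, each of (C), (L), (D) and (S) is equivalent to concavity of $h$ in $\tau_k$. The Kullback–Leibler divergence is the only member of the family for which these properties force $h$ to be concave.*

**Table 1.** Probability scales of canonical divergences, up to constant factors.

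| Divergence | $\phi(t)$ | Order $k$ | $h$ must be concave in |
|---|---|---|---|
| Modified $\chi^2$-distance | $(t-1)^2$ | $2$ | $v^2$ |
| Kullback–Leibler | $t\log t-t+1$ | $1$ | $v$ |
| Hellinger distance | $(\sqrt t-1)^2$ | $1/2$ | $1-\sqrt{1-v}$ |
| Burg entropy | $t-1-\log t$ | $0$ | $-\log(1-v)$ |
| $\chi^2$-distance | $(t-1)^2/t$ | $-1$ | $v/(1-v)$ |

**Example 1.** Theorem 1 also applies outside this family. For the symmetric $\chi^2$-divergence $\phi=\phi_2+\phi_{-1}$, we have $\kappa_\phi(v)=\min\{1/v,\,2/(1-v)\}$. Indeed, the quotient in (7) is at least the smaller of the quotients of the two summands, and the two bounds are approached as $s\to\infty$ and as $t\to0$.

Two of the divergences tabulated by Jin et al. (2025) remain, and they are not regular in general.

**Proposition 1.** *Let $\phi(t)=|t-1|^k$ with $k>1$. Then each of (C) and (D) is equivalent to concavity of $h$ in $v^k$.*

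**Remark 1.** For the variation distance $\phi(t)=|t-1|$, it is well known that the ball has a dominant element, given by $Q_i=\min\{P_i+r/2,1\}$. It solves (WC) for all $h$ and all ranked losses, so (L) and (S) always hold. Note that $\phi$ has bounded slope here.

## 4 Robust Counterpart and Conic Representability

### 4.1 The Worst-Case Evaluation

For Cressie–Read divergences the convex program can be written out. Let $H\triangleq h\circ\tau_k^{-1}$.

**Theorem 2.** *Let $\phi=\phi_k$ with $k\ne1$, and let $H$ be concave. Then $R(\boldsymbol\ell,r)-\ell_m$ is the value of the following convex program.*

*(a) For $k=0$, maximize $\sum_{i<m}d_iH(\delta_1+\dots+\delta_i)$ over $\boldsymbol\delta\in(0,\infty)^{m-1}$ subject to*
$$\sum_{i=1}^mp_i\log p_i+\sum_{i=1}^{m-1}\Big[(1-P_i)\delta_i-p_i\log\big(1-e^{-\delta_i}\big)\Big]\le r.\tag{11}$$

*(b) For $k>1$, maximize $\sum_{i<m}d_iH(z_i)$ over $\mathbf t\ge\mathbf 0$ and $0=z_0\le z_1\le\dots\le z_m=1$, subject to $z_i^{1/k}\le z_{i-1}^{1/k}+t_i^{1/k}$ for $i\in[m]$ and*
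$$\frac{\sum_{i=1}^mp_i^{1-k}t_i-1}{k(k-1)}\le r.\tag{12}$$

*(c) For $k<1$ with $k\ne0$, maximize $\sum_{i<m}d_iH((1-z_i)/k)$ over $\mathbf z,\mathbf t\ge\mathbf 0$ (positive if $k<0$), subject to (12), $z_0=1$, $t_m=z_{m-1}$, and $z_i^{1/k}+t_i^{1/k}\le z_{i-1}^{1/k}$ for $i\in[m-1]$.*

The constraints require $O(m)$ three-dimensional exponential or power cones. They do not involve $h$, so each term of the objective may carry its own distortion. In particular, the theorem extends to cumulative prospect theory when the distortions for gains and for losses both satisfy the criterion.

### 4.2 The Robust Counterpart

For the Burg entropy, define the convex functions
$$G(d,\nu)\triangleq\sup_{z\ge0}\{dH(z)-\nu z\},\qquad E(a,b)\triangleq a\log\frac a{a+b}+b\log\frac b{a+b}$$
on $[0,\infty)^2$. Terms of $E$ with a zero coefficient are read as zero.

**Theorem 3.** *Let $\phi=\phi_0$ and let $H$ be concave. For arbitrary $u$ and $f$, the constraint $\sup_{\mathbf q\in\mathcal D_\phi(\mathbf p,r)}\rho_{u,h,\mathbf q}(f(\mathbf a,\mathbf X))\le c$ holds if and only if there are a permutation $\pi$ of $[m]$, $\boldsymbol\lambda\in\mathbb R^m$, $\theta\ge0$ and $\boldsymbol\mu,\boldsymbol\nu\in[0,\infty)^{m-1}$ such that*
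$$\begin{cases}\displaystyle\lambda_m+\theta\Big(r-\sum_{i=1}^mp_i\log p_i\Big)+\sum_{i=1}^{m-1}\Big[G(\lambda_i-\lambda_{i+1},\nu_i)+E(\mu_i,\theta p_{\pi(i)})\Big]\le c,\\ \displaystyle\mu_i+\sum_{j=i}^{m-1}\nu_j=\theta\sum_{j=i+1}^mp_{\pi(j)},\quad\forall i\in[m-1],\\ \lambda_1\ge\dots\ge\lambda_m,\qquad\lambda_i\ge-u(f(\mathbf a,\mathbf x_{\pi(i)})),\quad\forall i\in[m].\end{cases}\tag{13}$$
*One may take for $\pi$ any permutation that ranks the losses of $\mathbf a$.*

Suppose that $\mathcal A$ is convex and that the losses are convex in $\mathbf a$. If one permutation ranks the losses of all decisions, (13) turns (P) into a single convex program. Examples are the single-item newsvendor without a shortage penalty, and insurance design in which the retained loss increases with the total loss.

If the ranking varies, $\pi$ remains a discrete variable. For uniform $\mathbf p$ it enters only the last constraints. With bounded losses, (P) is then one mixed-integer convex program with $m^2$ assignment variables. Neither case needs cutting planes or an approximation of $h$.

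**Example 2.** For the Prelec distortion used by Jin et al. (2025),
$$h(v)=1-\exp\big(-(-\log(1-v))^\alpha\big),\qquad0<\alpha<1,\tag{14}$$
we have $H(z)=1-\exp(-z^\alpha)$, which is concave. Write
$$G(d,\nu)=\sup\{d(1-e^{-s})-\nu z:z\ge0,\ s\le z^\alpha\}$$
and dualize the last constraint. This shows that $G(d,\nu)\le g$ if and only if there are $\zeta,\eta\ge0$ with
$$d-\zeta+\zeta\log(\zeta/d)+\eta\le g,\qquad\zeta\le\Big(\frac\nu\alpha\Big)^\alpha\Big(\frac\eta{1-\alpha}\Big)^{1-\alpha}.$$
The first line of (13) therefore uses $3(m-1)$ exponential cones and $m-1$ power cones.

## 5 Inverse $S$-Shaped Distortion Functions

Empirical studies usually report the weighting function $w(x)\triangleq1-h(1-x)$, which acts on the probability of good outcomes. It is *subproportional* if $w(\lambda x)/w(x)$ is non-increasing in $x$ for each $\lambda\in(0,1)$. Kahneman and Tversky (1979) introduced this property to account for the common-ratio effect.

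**Proposition 2.** *The distortion $h$ is concave in $\tau_k$ for every $k\le0$ in each of the following cases.*

*(a) The function $w$ is subproportional. This includes $w(x)=\exp(-\beta(-\log x)^\alpha)$ with $0<\alpha\le1$ and $\beta>0$ (Prelec, 1998).*

*(b) $w(x)=\beta x^\alpha/(\beta x^\alpha+(1-x)^\alpha)$ with $1/4\le\alpha\le1$ and $0<\beta\le2$ (Goldstein and Einhorn, 1987).*

*(c) $w(x)=x^\alpha/(x^\alpha+(1-x)^\alpha)^{1/\alpha}$ with $1/2\le\alpha\le1$ (Tversky and Kahneman, 1992).*

These ranges contain the median estimate $(\alpha,\beta)=(0.44,0.77)$ of Gonzalez and Wu (1999) in (b), and Tversky and Kahneman's estimate $\alpha=0.61$ in (c).

The counterexamples behind Theorem 1(b) may use large radii and uneven nominal probabilities. For Prelec's function, neither is needed once $k>0$.

**Proposition 3.** *Let $h$ be given by (14) and let $\phi=\phi_k$ with $k>0$. Let $r>0$, with $r<1/(k(1-k))$ if $k<1$. There is an $\eta>0$ such that, for all large $m$ and uniform $\mathbf p$, some losses $\ell_1>\dots>\ell_m$ give (WC) at least $\eta m$ local maximizers with pairwise different values.*

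The bound on $r$ only excludes radii for which the ball is always the whole simplex.

All the $\phi_k$ have $\phi_k''(1)=1$, so the usual $\chi^2$ calibration assigns them the same radius. That calibration gives no reason to prefer one order to another, but computation does. Under Prelec weighting, the inner problem has no spurious local maxima for $k\le0$ and can have linearly many for every $k>0$.

**Remark 2.** Every $\tau_\phi$ is smooth, so a distortion with a convex kink never satisfies the criterion. A piecewise-linear approximation of an inverse $S$-shaped $h$ thus destroys the structure found here. Approximating the concave function $H$ preserves it.

## 6 Concluding Remarks

Whether robustness adds a non-convexity to a rank-dependent model depends on $h$ and $\phi$ together. We have given a criterion for this, which is exact for the Cressie–Read family. It shows that the Burg entropy admits an exact convex treatment of the worst case for the standard inverse $S$-shaped functions.

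The results have two limits. They do not remove the non-convexity caused by a decision-dependent ranking, which the nominal problem shares. Also, for a general regular $\phi$, we have proved necessity only for the family of its rescalings. Whether a finite criterion exists for a single arbitrary $\phi$ remains open.

# Online Appendix

We abbreviate $I(\mathbf q)=I_\phi(\mathbf q,\mathbf p)$, $\mathcal D=\mathcal D_\phi(\mathbf p,r)$ and $\rho(\mathbf q)=\rho_{h,\mathbf q}(\boldsymbol\ell)$, and put $\mathbf e_1=(1,0,\dots,0)$. For regular $\phi$ we write $\kappa=\kappa_\phi$, $\tau=\tau_\phi$ and $V(t)=t\phi''(t)$.

## EC.1 Auxiliary Results

For $\mathbf v\in[0,1]^{m-1}$, let
$$\Psi(\mathbf v)\triangleq\min\{I(\mathbf q):\mathbf q\in\Delta_m,\ \mathbf Q\ge\mathbf v\}.$$
This function is non-decreasing, and $J_{\mathbf p}=\Psi\circ h^{-1}$. Let $\Gamma$ be the least concave majorant on $[0,1]$ of the points $(0,0)$, $(1,1)$ and $(P_i,v_i)$, $i<m$. Put $\hat q_i(\mathbf v)\triangleq\Gamma(P_i)-\Gamma(P_{i-1})$. The next fact is classical in isotonic regression; we include the short proof.

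**Lemma EC.1.** *The vector $\hat{\mathbf q}(\mathbf v)$ lies in $\Delta_m$, is continuous in $\mathbf v$, and attains $\Psi(\mathbf v)$. It is the only minimizer when $\Psi(\mathbf v)<\infty$. Hence $\Psi$ is continuous as a map into $[0,\infty]$, and it is finite on $[0,1)^{m-1}$.*

*Proof.* The function $\Gamma$ is concave, with $\Gamma(0)=0$ and $\Gamma\le1=\Gamma(1)$. It is therefore non-decreasing, so $\hat{\mathbf q}$ is feasible. Changing $\mathbf v$ by $\epsilon$ in the maximum norm changes $\Gamma$ by at most $\epsilon$, which gives continuity.

The slopes $s_i=\hat q_i/p_i$ are non-increasing, and $s_i>s_{i+1}$ implies $\hat Q_i=v_i$. If all $v_i<1$, the slopes are positive. For feasible $\mathbf q$, convexity and summation by parts then give
$$I(\mathbf q)-I(\hat{\mathbf q})\ge\sum_{i=1}^m\phi'(s_i)(q_i-\hat q_i)=\sum_{i=1}^{m-1}\big(\phi'(s_i)-\phi'(s_{i+1})\big)(Q_i-\hat Q_i)\ge0.$$
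Otherwise let $n$ be the first index with $v_n=1$. All feasible vectors vanish beyond $n$, and the same argument applies to the first $n$ states. Uniqueness follows from strict convexity. ∎

We say that $g$ *touches* $h$ at $v\in(0,1)$ if $g$ is twice continuously differentiable near $v$, $g\le h$ near $v$, $g(v)=h(v)$ and $g'(v)>0$.

**Lemma EC.2.** *(a) Every open subinterval of $(0,1)$ contains a point at which some $g$ touches $h$.*

*(b) If $\phi$ is regular and $h$ is not concave in $\tau$, then some $g$ touches $h$ at a point $v$ with $g''(v)>\kappa(v)g'(v)$.*

*Proof.* (a) Take $a<b$ in the interval. Since $h$ is strictly increasing, there is a smooth $g_0$ with $g_0'>0$ that agrees with $h$ at $a$ and $b$ and exceeds it at the midpoint. Then $h-g_0$ attains a negative minimum over $[a,b]$ at an interior point. Add this minimum to $g_0$.

(b) On some interval $[a,b]$, the function $H=h\circ\tau^{-1}$ falls below its chord $L$, which has positive slope. For small $\epsilon>0$, the function $L_\epsilon(z)=L(z)+\epsilon(z-a)(z-b)$ has a positive derivative on $[a,b]$, and $H-L_\epsilon$ attains a negative minimum $c_0$ at an interior point $z$. Then $g=(L_\epsilon+c_0)\circ\tau$ touches $h$ at $\tau^{-1}(z)$, and $g''=2\epsilon(\tau')^2+\kappa g'$. ∎

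## EC.2 Proofs

**Proof of Lemma 1.** *Property (D).* By (C) and (5), the function $R(\boldsymbol\ell,\cdot)$ is finite, non-decreasing and concave on $[0,\infty)$. Let $\theta\ge0$ be a supergradient at $r>0$. Every $\mathbf q$ of finite divergence satisfies
$$\rho(\mathbf q)\le R(\boldsymbol\ell,I(\mathbf q))\le R(\boldsymbol\ell,r)+\theta(I(\mathbf q)-r).$$
So the expression minimized in (6) is at most $R(\boldsymbol\ell,r)$ at this $\theta$. The reverse inequality holds for every $\theta\ge0$.

*Property (L).* Suppose that $\mathbf q$ is a local maximizer that is not global. Then $\rho(\mathbf q)<\ell_1$. Any local maximizer with value below $\ell_1$ has divergence exactly $r$, since otherwise a small step toward $\mathbf e_1$ would be feasible and strictly improving.

Let $\hat{\mathbf q}=\hat{\mathbf q}(\mathbf Q)$. By Lemma EC.1, the points $(1-t)\mathbf q+t\hat{\mathbf q}$ are feasible and have value at least $\rho(\mathbf q)$. For small $t>0$ they are therefore local maximizers with the same value, and so have divergence $r$. Strict convexity forces $\hat{\mathbf q}=\mathbf q$.

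Now let $\mathbf y^*$ solve (5), and put $\mathbf y^t=(1-t)h(\mathbf Q)+t\mathbf y^*$ for $t\in(0,1)$. By (C), the vector $\hat{\mathbf q}(h^{-1}(\mathbf y^t))$ is feasible. Its value is at least $\ell_m+\mathbf d^T\mathbf y^t>\rho(\mathbf q)$. It tends to $\hat{\mathbf q}=\mathbf q$ as $t\downarrow0$, a contradiction.

*Property (S).* The set $\mathcal Y=\{\mathbf y:J_{\mathbf p}(\mathbf y)\le r,\ y_1\le\dots\le y_{m-1}\}$ is compact and convex. With $y_0=0$ and $y_m=1$, the function
$$K(\mathbf a,\mathbf y)=\sum_{i=1}^m(y_i-y_{i-1})\ell_i(\mathbf a)=\ell_m(\mathbf a)+\sum_{i=1}^{m-1}d_i(\mathbf a)y_i$$
is continuous on $\mathcal A\times\mathcal Y$, convex in $\mathbf a$ and affine in $\mathbf y$. By the minimax theorem (Sion, 1958), it has a saddle point $(\mathbf a^*,\mathbf y^*)$. Choose $\mathbf q^*\in\mathcal D$ with $h(\mathbf Q^*)\ge\mathbf y^*$. For all $\mathbf a\in\mathcal A$ and $\mathbf q\in\mathcal D$,
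$$\rho_{h,\mathbf q^*}(\boldsymbol\ell(\mathbf a))\ge K(\mathbf a,\mathbf y^*)\ge K(\mathbf a^*,h(\mathbf Q))=\rho_{h,\mathbf q}(\boldsymbol\ell(\mathbf a^*)).$$
This proves (S). ∎

**Proof of Lemma 2.** We may assume $n\ge2$. Write $\omega_i=\phi'(s_i)$ and $b_i=(\xi_i-\xi_{i-1})^2/(v_i-v_{i-1})$. For $i<n$, the Cauchy–Schwarz inequality gives
$$B_i\triangleq\sum_{j\le i}b_j\ge\frac{\xi_i^2}{v_i},\qquad\bar B_i\triangleq\sum_{j>i}b_j\ge\frac{\xi_i^2}{1-v_i}.$$
Choose $i^*\in[n-1]$ maximizing $\kappa(v_i)\xi_i^2$, and put $v^*=v_{i^*}$ and $\kappa^*=\kappa(v^*)$. We claim that
$$\kappa(v_i)\xi_i^2\le\kappa^*\min\{v^*B_i,\ (1-v^*)\bar B_i\},\qquad\forall i\in[n-1].\tag{EC.1}$$
By (7), $v\kappa(v)$ is non-decreasing and $(1-v)\kappa(v)$ is non-increasing. For $i\le i^*$ this gives $\kappa^*v^*B_i\ge\kappa(v_i)v_iB_i\ge\kappa(v_i)\xi_i^2$. For $i>i^*$, the choice of $i^*$ gives $\kappa^*v^*B_i\ge\kappa^*v^*B_{i^*}\ge\kappa^*\xi_{i^*}^2\ge\kappa(v_i)\xi_i^2$. The bound with $\bar B_i$ follows in the same way, with the two cases interchanged.

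Next, for all $i,j\in[n]$,
$$\kappa^*\omega_i-\frac{V(s_i)}{v^*}\le\kappa^*\omega_j+\frac{V(s_j)}{1-v^*}.$$
This follows from (7) if $i<j$, and from $\omega_i\le\omega_j$ otherwise. Choose $c$ between the largest left side and the smallest right side. The sequence $x_j=\kappa^*\omega_j-c$ is non-increasing, and its positive and negative parts satisfy
$$V(s_j)\ge v^*x_j^++(1-v^*)x_j^-.$$
Moreover, $x_j^+\ge\sum_{i=j}^{n-1}(x_i^+-x_{i+1}^+)$ and $x_j^-\ge\sum_{i=1}^{j-1}(x_{i+1}^--x_i^-)$, and all these increments are non-negative. Hence
$$\begin{aligned}\sum_{j=1}^nV(s_j)b_j&\ge\sum_{i=1}^{n-1}\Big[(x_i^+-x_{i+1}^+)\,v^*B_i+(x_{i+1}^--x_i^-)(1-v^*)\bar B_i\Big]\\&\ge\sum_{i=1}^{n-1}(x_i-x_{i+1})\min\{v^*B_i,(1-v^*)\bar B_i\}.\end{aligned}$$
Since $x_i-x_{i+1}=\kappa^*(\omega_i-\omega_{i+1})$, inequality (EC.1) yields (9). ∎

**Proof of Theorem 1(a).** We first show that $\Psi\circ\tau^{-1}$ is convex on the open box $\tau((0,1))^{m-1}$.

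*Step 1: A local minorant.* Fix $\mathbf v^0\in(0,1)^{m-1}$. Let $i_1<\dots<i_{n-1}$ be the indices at which its majorant $\Gamma$ has a kink, and put $i_0=0$ and $i_n=m$. With $v_0=0$ and $v_m=1$, define
$$s_j(\mathbf v)=\frac{v_{i_j}-v_{i_{j-1}}}{P_{i_j}-P_{i_{j-1}}},\qquad\Psi_0(\mathbf v)=\sum_{j=1}^n(P_{i_j}-P_{i_{j-1}})\,\phi(s_j(\mathbf v)).$$
Near $\mathbf v^0$ the slopes $s_j(\mathbf v)$ are positive and strictly decreasing in $j$. By Lemma EC.1, $\Psi_0(\mathbf v)$ is then the value of $\Psi$ at the vector obtained from $\mathbf v$ by setting all coordinates other than $i_1,\dots,i_{n-1}$ to zero. Thus $\Psi_0\le\Psi$ near $\mathbf v^0$, with equality at $\mathbf v^0$.

*Step 2: The minorant is convex on the scale $\tau$.* Let $\mathbf v(t)$ be a curve in this neighborhood along which $\tau(\mathbf v(t))$ is affine. By (8), $\ddot v_i=-\kappa(v_i)\dot v_i^2$. With $\xi_j=\dot v_{i_j}$,
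$$\frac{d^2}{dt^2}\Psi_0(\mathbf v(t))=\sum_{j=1}^nV(s_j)\frac{(\xi_j-\xi_{j-1})^2}{v_{i_j}-v_{i_{j-1}}}-\sum_{j=1}^{n-1}\kappa(v_{i_j})\big(\phi'(s_j)-\phi'(s_{j+1})\big)\xi_j^2.$$
This is non-negative by Lemma 2.

*Step 3: From local to global.* Restrict $\Psi\circ\tau^{-1}$ to a segment and subtract its chord. The resulting function $\psi$ is continuous and vanishes at the endpoints. Suppose that its maximum is positive, and let $t_0$ be the leftmost maximizer. By Steps 1 and 2, there is a convex function $\psi_0\le\psi$ near $t_0$ with $\psi_0(t_0)=\psi(t_0)$. It has an interior maximum at $t_0$, so it is locally constant. Then $\psi$ is also maximal slightly to the left of $t_0$, a contradiction. Hence $\Psi\circ\tau^{-1}$ is convex.

Finally, let $H=h\circ\tau^{-1}$ be concave. Then $H^{-1}$ is convex, and $\Psi\circ\tau^{-1}$ is convex and non-decreasing. So $J_{\mathbf p}=(\Psi\circ\tau^{-1})\circ H^{-1}$ is convex on $(0,1)^{m-1}$, and by continuity on $[0,1]^{m-1}$. Lemma 1 gives the other three properties. ∎

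**Proof of Theorem 1(b).** By Lemma EC.2(b) and (7), there are a function $g$ touching $h$ at some $v$, and numbers $s>t>0$, such that
$$\frac{V(s)}v+\frac{V(t)}{1-v}<\frac{g''(v)}{g'(v)}\big(\phi'(s)-\phi'(t)\big).\tag{EC.2}$$

*Step 1: A family of instances.* Take $0=v_0<\dots<v_m=1$ and $s_1>\dots>s_m>0$, and suppose that $g_i$ touches $h$ at $v_i$ for each $i\in[m-1]$. Put
$$q_i^0=v_i-v_{i-1},\qquad\sigma=\Big(\sum_{i=1}^mq_i^0/s_i\Big)^{-1},\qquad p_i=\sigma q_i^0/s_i,\qquad\omega_i=\phi'(s_i).$$
Use the divergence $I=I_{\phi^{(\sigma)}}(\cdot,\mathbf p)$ and the radius $r=I(\mathbf q^0)>0$. The ratios $q_i^0/p_i$ are decreasing, so Lemma EC.1 gives
$$\mathbf q\in\mathcal D\ \text{ and }\ \mathbf Q\ge\mathbf v\quad\Longrightarrow\quad\mathbf q=\mathbf q^0.\tag{EC.3}$$
Let $\mathbf y^0=h(\mathbf v)$. Given $\boldsymbol\xi$ with $\xi_0=\xi_m=0$, put $\eta_i=g_i'(v_i)\xi_i$. For small $|\epsilon|$, define $\mathbf q(\epsilon)$ by $Q_i(\epsilon)=g_i^{-1}(y_i^0+\epsilon\eta_i)$. Then $h(\mathbf Q(\epsilon))\ge\mathbf y^0+\epsilon\boldsymbol\eta$, and
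$$I(\mathbf q(\epsilon))=r+\sigma\epsilon F_1+\tfrac12\sigma\epsilon^2F_2+o(\epsilon^2),$$
where
$$F_1=\sum_{i=1}^{m-1}(\omega_i-\omega_{i+1})\xi_i,\qquad F_2=\sum_{i=1}^mV(s_i)\frac{(\xi_i-\xi_{i-1})^2}{v_i-v_{i-1}}-\sum_{i=1}^{m-1}\frac{g_i''(v_i)}{g_i'(v_i)}(\omega_i-\omega_{i+1})\xi_i^2.$$

*Step 2: Failure of (D).* Take $m=2$, $v_1=v$, $g_1=g$, $(s_1,s_2)=(s,t)$, $\xi_1=1$ and $\boldsymbol\ell=(1,0)$. By (EC.2), $F_2<0$. For small $\epsilon>0$, the positive radii $r^\pm=I(\mathbf q(\pm\epsilon))$ therefore have an average $\bar r<r$. We have $R(\boldsymbol\ell,r^\pm)\ge y_1^0\pm\epsilon\eta_1$, whereas $R(\boldsymbol\ell,\bar r)<y_1^0$ by (EC.3). So $R(\boldsymbol\ell,\cdot)$ is not concave. The right side of (6) is concave in $r$, so (D) fails.

*Step 3: Three states with $F_1=0$ and $F_2<0$.* Suppose first that $\phi'(x)\to\infty$ as $x\to\infty$. By Lemma EC.2(a), choose a touching point $v_1<v$ so small that (EC.2) remains true with $V(s)/(v-v_1)$ in place of $V(s)/v$. Put $v_2=v$, $g_2=g$, $(s_2,s_3)=(s,t)$ and
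$$\xi_2=1,\qquad\xi_1=-\frac{\omega_2-\omega_3}{\omega_1-\omega_2}.$$
Then $F_1=0$. The integral
$$\int^\infty\frac{V(x)}{\phi'(x)^2}\,\frac{dx}x=\int^\infty\frac{\phi''(x)}{\phi'(x)^2}\,dx$$
converges at infinity. Hence $V(s_1)/\omega_1^2\to0$ along some sequence $s_1\to\infty$. Along this sequence, $\xi_1$, $V(s_1)\xi_1^2$ and $(\omega_1-\omega_2)\xi_1^2$ all tend to zero. Thus
$$F_2\to\frac{V(s)}{v-v_1}+\frac{V(t)}{1-v}-\frac{g''(v)}{g'(v)}\big(\phi'(s)-\phi'(t)\big)<0,$$
and we fix $s_1$ so that $F_2<0$.

If instead $\phi'(x)\to-\infty$ as $x\downarrow0$, take $v_1=v$, $g_1=g$, $(s_1,s_2)=(s,t)$ and a touching point $v_2$ close to one. Put $\xi_1=1$ and $\xi_2=-(\omega_1-\omega_2)/(\omega_2-\omega_3)$. The same integral now converges at zero, and the argument applies with $s_3\to0$.

In both cases $\xi_1\xi_2<0$. Changing the sign of $\boldsymbol\xi$ if needed, we have $\eta_1>0>\eta_2$. For small $\epsilon>0$, both vectors $\mathbf q(\pm\epsilon)$ have divergence below $r$. Moving them slightly toward $\mathbf e_1$ gives $\mathbf q^\pm\in\mathcal D$ with
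$$h(Q_i^\pm)>y_i^0\pm\epsilon\eta_i,\qquad i=1,2.\tag{EC.4}$$

*Step 4: Failure of (S).* For $a\in[0,1]$, take the ranked affine losses
$$\boldsymbol\ell(a)=(1,a,0)-\big((1-a)y_1^0+ay_2^0\big)\mathbf 1.$$
Their evaluation is $(1-a)(h(Q_1)-y_1^0)+a(h(Q_2)-y_2^0)$. By (EC.3), the max-min value is zero. By (EC.4), the average of the evaluations at $\mathbf q^+$ and $\mathbf q^-$ is positive for every $a$. So the min-max value is positive.

*Step 5: Failure of (L).* Choose $d_1,d_2>0$ with $\mathbf d^T\boldsymbol\eta=0$, and let $\ell_3=0$. By (EC.4), $\rho(\mathbf q^\pm)>\rho(\mathbf q^0)$, $Q_1^+>v_1$ and $Q_2^->v_2$. The last inequality and (EC.3) give $Q_1^-<v_1$.

On the slice $\mathcal D\cap\{Q_1=v_1\}$, (EC.3) gives $Q_2\le v_2$ and so $\rho\le\rho(\mathbf q^0)$. The maxima of $\rho$ over $\mathcal D\cap\{Q_1\le v_1\}$ and over $\mathcal D\cap\{Q_1\ge v_1\}$ are therefore attained off the slice. Both are local maxima of (WC).

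If their values differ, we are done. Otherwise raise $d_1$ by a $\delta>0$ small enough to preserve $\rho(\mathbf q^\pm)>\rho(\mathbf q^0)$. The first maximum rises by at most $\delta h(v_1)$ and the second by more, so the first is not global. ∎

**Proof of Corollary 1.** For $\phi_k$ we have $V(t)=t^{k-1}$ and $\phi_k'(t)=(t^{k-1}-1)/(k-1)$, read as $\log t$ if $k=1$. In particular, $\phi_k'$ is unbounded. The infimum in (7) is approached as $s/t\to\infty$. It equals $(k-1)/v$ for $k\ge1$ and $(1-k)/(1-v)$ for $k\le1$. Hence (10) solves (8).

Rescaling multiplies the divergence by a constant, which affects none of the four properties. The equivalence now follows from Theorem 1 and Lemma 1. For $k=1$ the scale is linear. For $k\ne1$ we have $\kappa\ge|k-1|$, so the strictly convex distortion proportional to $e^{|k-1|v}-1$ satisfies the criterion. ∎

**Proof of Proposition 1.** Lemma 1 shows that (C) implies (D). Suppose that (D) holds. With two states, the divergence is a constant multiple of $|q_1-p_1|^k$. Concavity of $R((1,0),\cdot)$ then shows that $z\mapsto h(p_1+z^{1/k})$ is concave on $(0,(1-p_1)^k)$. Letting $p_1\downarrow0$ shows that $h$ is concave in $v^k$.

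Now let $h$ be concave in $v^k$. We adapt the norm argument of Brasco and Franzina (2014, Proposition 4.1). Fix $\mathbf y^0,\mathbf y^1$ and $\lambda\in(0,1)$. Let $\mathbf q^0,\mathbf q^1$ be the corresponding minimizers in (4). By Lemma EC.1, $D_i^j\triangleq Q_i^j-P_i\ge0$. Define
$$\|(a,b)\|=\big((1-\lambda)|a|^k+\lambda|b|^k\big)^{1/k},\qquad D_i=\|(D_i^0,D_i^1)\|,\qquad Q_i=P_i+D_i.$$
Since $D_{i-1}^j\le D_i^j+p_i$, we have $D_{i-1}\le D_i+p_i$. Also $D_0=D_m=0$, so $\mathbf Q$ defines a probability vector $\mathbf q$.

By the triangle inequality, $|D_i-D_{i-1}|\le\|(q_i^0-p_i,\,q_i^1-p_i)\|$. Thus $I(\mathbf q)\le(1-\lambda)I(\mathbf q^0)+\lambda I(\mathbf q^1)$. Likewise $Q_i\ge\|(Q_i^0,Q_i^1)\|$, so concavity in $v^k$ gives $h(\mathbf Q)\ge(1-\lambda)\mathbf y^0+\lambda\mathbf y^1$. This proves (C). ∎

**Proof of Theorem 2.** (a) Every vector in the ball has positive entries. Such vectors correspond one-to-one to $\boldsymbol\delta>\mathbf 0$ through $\tau_0(Q_i)=\delta_1+\dots+\delta_i$. Then
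$$q_i=e^{-(\delta_1+\dots+\delta_{i-1})}(1-e^{-\delta_i})\quad(i<m),\qquad q_m=e^{-(\delta_1+\dots+\delta_{m-1})}.$$
Substitution in $I(\mathbf q)=\sum_ip_i\log(p_i/q_i)$ gives the left side of (11), which is convex.

(b), (c) We have $I(\mathbf q)=(\sum_ip_i^{1-k}q_i^k-1)/(k(k-1))$. Given $\mathbf q\in\mathcal D$, put $t_i=q_i^k$, with $z_i=Q_i^k$ in (b) and $z_i=(1-Q_i)^k$ in (c). This point is feasible and has the same value.

Conversely, given a feasible $(\mathbf z,\mathbf t)$, the same formulas for $z_i$ define a probability vector $\mathbf q$ with the same value. In (b), $q_i\le t_i^{1/k}$ and $x^k/(k(k-1))$ is increasing. In (c), $q_i\ge t_i^{1/k}$ and this function is decreasing. In both cases, (12) implies $I(\mathbf q)\le r$.

Finally, the function $M(a,b)=(a^{1/k}+b^{1/k})^k$ is convex for $0<k<1$, and concave for $k>1$ and $k<0$. The non-linear constraints read $z_i\le M(z_{i-1},t_i)$ for $k>1$, $M(z_i,t_i)\le z_{i-1}$ for $0<k<1$, and $z_{i-1}\le M(z_i,t_i)$ for $k<0$. All are convex. ∎

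**Proof of Theorem 3.** First let the losses be ranked. Since $H$ is increasing, Theorem 2(a) amounts to maximizing $\sum_id_iH(z_i)$ over $\mathbf z\ge\mathbf 0$ and $\boldsymbol\delta>\mathbf 0$, subject to (11) and $z_i\le\delta_1+\dots+\delta_i$. The value is finite, and $\mathbf q=\mathbf p$ with small positive $\mathbf z$ is a Slater point. Hence strong duality holds with dual attainment (Rockafellar, 1970, Theorem 28.2).

Let $\theta\ge0$ and $\boldsymbol\nu\ge\mathbf 0$ be the multipliers, and put $\mu_i=\theta(1-P_i)-\sum_{j=i}^{m-1}\nu_j$. The Lagrangian is
$$\theta\Big(r-\sum_{i=1}^mp_i\log p_i\Big)+\sum_{i=1}^{m-1}\big[d_iH(z_i)-\nu_iz_i\big]+\sum_{i=1}^{m-1}\big[-\mu_i\delta_i+\theta p_i\log(1-e^{-\delta_i})\big].$$
The supremum over $z_i$ gives $G(d_i,\nu_i)$. With $x=e^{-\delta_i}$, the supremum over $\delta_i$ is
$$\sup_{0<x<1}\{\mu_i\log x+\theta p_i\log(1-x)\}.$$
It equals $E(\mu_i,\theta p_i)$ if $\mu_i\ge0$, and $+\infty$ otherwise.

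Thus, for any $\pi$ and any ranked $\boldsymbol\lambda$, the first two lines of (13) are solvable exactly when the loss that equals $\lambda_i$ in state $\pi(i)$ has worst-case evaluation at most $c$. Rank-dependent evaluations are monotone in the losses, so (13) implies the robust constraint. For the converse, take a permutation $\pi$ that ranks the losses, and equality in the last constraints. ∎

**Proof of Proposition 2.** Since $\tau_0$ is a concave function of $\tau_k$ for $k<0$, it suffices to treat $k=0$. We must show that $w(e^{-z})$ is convex in $z$. For smooth $w$, this means that $xw'(x)$ is non-decreasing. Write $\mathrm D=x(1-x)\,d/dx$.

(a) Subproportionality says that the continuous function $\log w(e^{-z})$ has non-decreasing increments. So it is convex, and so is its exponential. For Prelec's function it equals $-\beta z^\alpha$.

(b) Here $xw'=\alpha w(1-w)/(1-x)$, so $\mathrm D\log(xw')=\alpha(1-2w)+x$. Put $o=x/(1-x)$. We have $o^\alpha\le o+\frac12$. This is clear for $o\ge1$. For $o<1$, the inequality of arithmetic and geometric means gives
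$$o+\tfrac16+\tfrac16+\tfrac16\ge4(o/216)^{1/4}\ge o^{1/4}\ge o^\alpha.$$
Hence $1/(1-w)=1+\beta o^\alpha\le2+2o=2/(1-x)$, that is, $1-2w\ge-x$. It follows that $\mathrm D\log(xw')\ge(1-\alpha)x\ge0$.

(c) Put $y=x^\alpha/(x^\alpha+(1-x)^\alpha)$. Then $\mathrm Dy=\alpha y(1-y)$ and $\psi\triangleq\mathrm D\log w=\alpha+(1-\alpha)x-y$. From $xw'=w\psi/(1-x)$ we obtain
$$\mathrm D(xw')=\frac w{1-x}\Big[\psi^2+(1-y)(x-\alpha y)\Big].$$
If $x\ge1/2$, then $y\le x$. So $\psi>0$ and the bracket is positive.

If $x<1/2$, then $y<1/2\le\alpha$, so $\psi\ge\alpha-y>0$. Also $x/(1-x)\ge(y/(1-y))^2$, which gives $x\ge y^2/(y^2+(1-y)^2)\ge y^2/(1-y)$. The bracket is therefore at least
$$(\alpha-y)^2+y^2-\alpha y(1-y)=\alpha^2-3\alpha y+(2+\alpha)y^2.$$
This quadratic in $y$ has discriminant $\alpha^2(1-4\alpha)<0$, so it is positive. ∎

**Proof of Proposition 3.** For $k>0$, the function $\phi_k$ is finite at zero and Hölder continuous of order $\gamma=\min\{k,1/2\}$ on bounded intervals. The divergence of $\mathbf e_1$ is $(m^{k-1}-1)/(k(k-1))$, or $\log m$ if $k=1$. So $\mathbf e_1\notin\mathcal D$ for large $m$.

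Let $\mathcal D^n=\{\mathbf q\in\mathcal D:q_i=0\text{ for }i>n\}$, and let $R_n(\boldsymbol\ell)$ be the maximum of $\rho$ over $\mathcal D^n$. The uniform distribution $\mathbf u^n$ on the first $n$ states has divergence $x\phi_k(1/x)+(1-x)\phi_k(0)$, where $x=n/m$. Hence there is an $\eta\in(0,1/4)$, independent of $m$, such that $I(\mathbf u^n)<r$ for all $n\ge n_0\triangleq\lceil(1-2\eta)m\rceil$.

For $\boldsymbol\ell=\mathbf e_1$, we have $0<R_{n_0}<\dots<R_m$. Indeed, a maximizer in $\mathcal D^n$ has $q_j>0$ for some $2\le j\le n$. Splitting $q_j$ equally between states $j$ and $n+1$ strictly lowers the divergence, after which $q_1$ can be raised. By continuity, we can fix strictly decreasing losses near $\mathbf e_1$ such that
$$\ell_2<R_{n_0}(\boldsymbol\ell)<\dots<R_m(\boldsymbol\ell).$$

Let $n_0<n<m$, and let $\mathbf q^*$ attain $R_n(\boldsymbol\ell)$. The displayed inequalities force $q_1^*>0$ and $q_n^*>0$. Thus $0<Q_i^*<1$ for $i<n$, and $\rho$ is Lipschitz near $\mathbf q^*$ on the face $\{Q_n=1\}$ of the simplex. We show that $\mathbf q^*$ is a local maximizer over all of $\mathcal D$.

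Take $\mathbf q\in\mathcal D\setminus\mathcal D^n$ near $\mathbf q^*$, and put $\epsilon=1-Q_n>0$. Move all mass beyond state $n$ to state $n$. This raises $\rho$ by at least $d_nw(\epsilon)$, and raises the divergence by at most $O(\epsilon^\gamma)$. Mixing in $\mathbf u^n$ with weight $O(\epsilon^\gamma)$ gives a point of $\mathcal D^n$ and changes $\rho$ by $O(\epsilon^\gamma)$. Hence, for a constant $C$ independent of $\mathbf q$,
$$\rho(\mathbf q^*)\ge\rho(\mathbf q)+d_nw(\epsilon)-C\epsilon^\gamma.$$
Since $w(\epsilon)=\exp(-(-\log\epsilon)^\alpha)$ with $\alpha<1$, we have $w(\epsilon)/\epsilon^\gamma\to\infty$ as $\epsilon\downarrow0$. So $\rho(\mathbf q)<\rho(\mathbf q^*)$ when $\mathbf q$ is close enough to $\mathbf q^*$.

For large $m$, this gives $m-n_0-1\ge\eta m$ local maximizers with pairwise different values. ∎
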